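\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\cS}{\mathcal S}
\newcommand{\Rea}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}

\title{Optimal Stability of the Sukhatme--R\'enyi Characterization of the Exponential Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yanev and Chakraborty showed that, for a parent with an analytic density positive at the origin, the statistics $X_{n-s:n-s}+\sum_{j>n-s}X_j/j$ and $X_{n:n}$ are identically distributed only if the parent is exponential. We prove a quantitative form of this theorem with no smoothness assumption. Let $X\ge0$ have mean one. If the two statistics are at Wasserstein distance $W$, then $X$ is within $C_nW^{1/(n+1)}$ of the unit exponential law in Kolmogorov distance. If they are at Kolmogorov distance $K$ and $EX^2<\infty$, the bound is $C_n(EX^2)^{1/2}K^{1/n}$. Both exponents are best possible for every $1\le s\le n-1$. The constants are not explicit.
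\end{abstract}

\begin{keyword}
characterization\sep stability\sep exponential distribution\sep maxima\sep random shifts
\MSC[2020] 62E10\sep 62G30
\end{keyword}

\end{frontmatter}

\section{Introduction and Main Results}

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with cdf $F$, and write $X_{k:k}$ for the largest of the first $k$. Fix $1\le s\le n-1$ and put $m=n-s$. When $X$ is exponential, the representation of Sukhatme (1937) and R\'enyi (1953) gives
\begin{equation}\label{id}
S:=X_{m:m}+\frac{X_{m+1}}{m+1}+\dots+\frac{X_n}{n}\stackrel d=X_{n:n}.
\end{equation}

The converse was obtained by Arnold and Villase\~nor (2013) for $n=2$, and by Chakraborty and Yanev (2013) for $s=1$. Yanev and Chakraborty (2016) proved it for all $n$ and $s$, for non-negative $X$ with an analytic density that is positive at $0$. They asked whether analyticity can be relaxed. Milo\v sevi\'c and Obradovi\'c (2016) independently settled $s=n-1$ and treated other order statistics, and Aleksi\'c et al.\ (2026) added further identities. All these proofs identify the Maclaurin coefficients of the density.

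Such an argument gives no information when (\ref{id}) holds only approximately. Yet approximate equality is all that can be detected by goodness-of-fit tests built on the identity, such as those of Jovanovi\'c et al.\ (2015). Stability estimates are known for lack of memory and related properties (Gu and Lau, 1984; Azlarov and Volodin, 1986), but we know of none for (\ref{id}). This paper supplies one, with optimal exponents, for all $n$ and $s$.

Let $G(x)=1-e^{-x}$ for $x\ge0$, and let $\|\phi\|=\|\phi\|_\infty+\|\phi\|_1$, with both norms taken on $[0,\infty)$. Denote the cdf of $S$ by $F_S$. The Kolmogorov and Wasserstein distances between the two sides of (\ref{id}) are
\[
K=\|F_S-F^n\|_\infty,\qquad W=\|F_S-F^n\|_1 .
\]
Finally, let $\ell$ be the L\'evy distance between $F$ and $F_S^{1/n}$, that is, the infimum of those $\delta>0$ for which
\begin{equation}\label{levy}
F(x-\delta)-\delta\le F_S(x)^{1/n}\le F(x+\delta)+\delta\qquad\text{for all real }x .
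\end{equation}

\medskip\noindent{\bf Theorem.} {\it Let $1\le s\le n-1$. There is a constant $C$, depending only on $n$, with the following properties.

(i) For every non-negative $X$ with $EX=1$,
\[
C^{-1}(\ell+W)\le\|F-G\|\le C(\ell+W).
\]

(ii) For every such $X$,
\[
\|F-G\|\le C\,W^{1/(n+1)},
\]
and, if $EX^2<\infty$, also
\[
\|F-G\|\le C\,(EX^2)^{1/2}K^{1/n}.
\]

(iii) Neither exponent can be increased. For each $0<\delta<1$ there is a non-negative $X$ with $EX=1$ and $EX^2\le8$ for which
\[
W\le C\delta^{n+1},\qquad K\le C\delta^n,\qquad \|F-G\|_\infty\ge\delta/C .
\]}

Since (\ref{id}) is scale invariant, $EX=1$ only normalizes a finite positive mean. The case of zero defect contains the theorem of Yanev and Chakraborty (2016) and answers their question. In that case the proof needs neither a mean nor a sign condition.

\medskip\noindent{\bf Corollary.} {\it If a real random variable $X$ satisfies (\ref{id}) for one pair $1\le s\le n-1$, then $X$ is exponential or $X=0$ almost surely.}

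\medskip
Section 2 states three lemmas. Section 3 divides the proof of the Theorem into steps, which are carried out in Section 4. The lemmas are proved in Section 5, and Section 6 discusses the limits of the result.

\section{Preliminaries}

The letter $C$ denotes positive constants depending only on $n$. By a \emph{distribution function} (df) we mean $F(x)=\mu[0,x]$, where $\mu$ is a locally finite measure on $[0,\infty)$. It is a cdf when $\mu$ has mass one. All functions vanish on the negative axis, and $(u*F)(x)=\int u(x-y)\,dF(y)$.

Set $(m_0,c_0)=(m,1)$ and $(m_i,c_i)=(1,1/(m+i))$ for $1\le i\le s$. Then
\[
\sum m_i=n,\qquad \sum c_i>1,\qquad \sum m_ic_i<n,\qquad \prod m_i!\,c_i^{-m_i}=n!.
\]
For a df $F$ define
\[
F^{[i]}(x)=F(x/c_i)^{m_i},\qquad \cS F=F^{[0]}*\dots*F^{[s]},
\]
so that $\cS F=F_S$ when $F$ is a cdf. The map $\cS$ preserves order, is continuous under vague convergence, and satisfies $\cS[aF(b\,\cdot)]=a^n(\cS F)(b\,\cdot)$. We call $F$ a \emph{solution} if $\cS F=F^n$. The functions $a(1-e^{-bx})$ with $a,b>0$ are solutions, and so is their limit $F(x)=x$. We shall often use the telescoping identity
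\begin{equation}\label{tel}
\cS F-\cS\Lambda=\sum_{i=0}^s\big(F^{[i]}-\Lambda^{[i]}\big)*F^{[0]}*\dots*F^{[i-1]}*\Lambda^{[i+1]}*\dots*\Lambda^{[s]} .
\end{equation}
Let $\Lambda_i$ be the convolution of the $\Lambda^{[l]}$ with $l\ne i$. The linearization of $\cS F=F^n$ at a solution $\Lambda$ is
\begin{equation}\label{lin}
n\Lambda^{n-1}f=\sum_{i=0}^s m_i\,(\Lambda^{m_i-1}f)(\cdot/c_i)*\Lambda_i .
\end{equation}

Let $\xi_i=B_i/c_i$, where $B_i$ has the beta distribution with parameters $m_i+1$ and $n-m_i$. Let $\xi$ be the mixture of the $\xi_i$ with weights $m_i/n$. For $\Rea\gamma>-1$ the beta integral gives
\begin{equation}\label{chi}
\chi(\gamma):=E\xi^{\gamma-1}=\frac1{P_n}\Big(P_m+\sum_{j=m+1}^nj^{\gamma-1}\Big),\qquad P_l:=\prod_{j=1}^{l-1}\Big(1+\frac\gamma j\Big).
\end{equation}
We have $\chi(1)=\chi(2)=1$, so $\chi(3/2)<1$ by strict convexity. Also $\chi(\gamma)=O(1/|\gamma|)$ as $|\gamma|\to\infty$ in vertical strips.

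The first lemma is what makes the optimal exponents independent of $s$.

\medskip\noindent{\bf Lemma 1.} {\it The only zero of $1-\chi$ in the strip $0\le\Rea\gamma\le3/2$ is a simple zero at $\gamma=1$.}

\medskip\noindent{\bf Lemma 2.} {\it Let $f$ be bounded and measurable on $(0,\infty)$ and satisfy (\ref{lin}) almost everywhere.

(i) If $\Lambda(x)=x$, then $f=0$ a.e.

(ii) If $\Lambda=G$ and $f$ is integrable, then $f(x)=cxe^{-x}$ a.e.\ for some constant $c$.}

\medskip\noindent{\bf Lemma 3.} {\it Let $F$ be a solution.

(i) If $F$ is a cdf, then it is exponential or degenerate at $0$.

(ii) If $|F(x)-x|\le1$ for all $x\ge0$, then $F(x)=x$.}

\medskip
The Corollary follows from Lemma 3(i). Indeed, put $c=\sum c_i>1$. For $x<0$, (\ref{id}) gives $F(x)^n=P(S\le x)\ge F(x/c)^n$. Hence $F$ is constant on $(-\infty,0)$, and so $X\ge0$.

\section{Outline of the Main Steps in the Proof of the Theorem}

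Write $\phi=F-G$ and $N=\|\phi\|$. The main task is the upper bound in (i). We prove it by contradiction, rescaling at the place where $\phi$ is largest. This scheme is borrowed from elliptic regularity theory; see Simon (1997).

\medskip\noindent{\bf Step 1:} Establish elementary estimates, which give the lower bound in (i) and show that (i) implies (ii).

\medskip\noindent{\bf Step 2:} Show that if the upper bound in (i) fails, then there are a sequence of cdfs $F$ with means at most $2$, and numbers $\delta>0$, such that (\ref{levy}) holds and
\begin{equation}\label{seq}
0<N\to0,\qquad W\le\delta=o(N),\qquad \int_0^\infty e^{-x}\phi(x)\,dx=0 .
\end{equation}
The index of the sequence is suppressed throughout.

\medskip\noindent{\bf Step 3:} Using Lemmas 2 and 3, prove that $\sup_{[0,R]}|\phi|=o(N)$ for each fixed $R$.

\medskip\noindent{\bf Step 4:} Deduce that $N\le(1/n+o(1))N$, which is impossible.

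\medskip\noindent{\bf Step 5:} Construct the examples in (iii).

\section{Proofs of the Steps in Section 3}

\subsection{Proof of Step 1}

Let $F$ be a cdf with mean at most $2$, and put $F^-=F^{[0]}*\dots*F^{[s-1]}$. For $F=G$ this convolution equals $G^{n-1}$. For $y\le x$ we have $G(y/c_i)\le nG(x)$, and hence
\[
F^{[i]}(y),\,G^{[i]}(y)\le C(N+G(x))^{m_i},\qquad |F^{[i]}-G^{[i]}|(y)\le CN(N+G(x))^{m_i-1}.
\]
So (\ref{tel}), and its analogue with the last factor omitted, give
\begin{equation}\label{sup}
|\cS F-G^n|\le CN(N+G)^{n-1},\qquad |F^--G^{n-1}|\le CN(N+G)^{n-2}.
\end{equation}
Put $\kappa=\sum m_ic_i<n$. For any cdf $\Lambda$ that is a solution, the same identities give
\begin{equation}\label{L1}
\|\cS F-\Lambda^n\|_1\le\kappa\|F-\Lambda\|_1,\qquad \|F^--G^{n-1}\|_1\le\kappa\|\phi\|_1 .
\end{equation}

Suppose $\Lambda$ also has mean at most $2$. Fix $R_0>2$ with $\kappa':=n(1-2/R_0)^{n-1}>\kappa$. By Markov's inequality, $|F^n-\Lambda^n|\ge\kappa'|F-\Lambda|$ on $[R_0,\infty)$. Therefore
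\[
\kappa'\int_{R_0}^\infty|F-\Lambda|\le\|F^n-\Lambda^n\|_1\le W+\kappa\|F-\Lambda\|_1,
\]
which yields the tail estimate
\begin{equation}\label{tail}
\|F-\Lambda\|_1\le C\Big(W+\int_0^{R_0}|F-\Lambda|\Big).
\end{equation}

Considering separately the points where $G\le N$ and where $G>N$, we get $|F_S^{1/n}-G|\le CN$ from (\ref{sup}). Thus $\ell\le CN$. By (\ref{L1}), $W\le 2nN$. This is the lower bound in (i).

Now let $EX=1$. The inequality $(a+\delta)^n\ge a^n+\delta^n$ for $a\ge0$ gives $\ell\le K^{1/n}$. It also shows that if (\ref{levy}) fails, then $|F_S-F^n|>\delta^n$ on an interval of length $\delta$. Hence $\ell\le W^{1/(n+1)}$. Both sides of (\ref{id}) are at most $X_1+\dots+X_n$, so $W\le2n$ and
\[
W\le\int_0^\infty\min\{K,\;n^2x^{-2}EX^2\}\,dx=2n\,(K\,EX^2)^{1/2}.
\]
Since $K\le1\le EX^2$ and $n\ge2$, (i) implies (ii).

\subsection{Proof of Step 2}

Suppose there is a sequence of cdfs with mean one, $N>0$ and $\ell+W=o(N)$. Choose $\delta>\ell+W$ with $\delta=o(N)$. As $N\le3$, we have $\delta\to0$.

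A subsequence converges weakly to a cdf $\Lambda$ with mean at most one, and $\Lambda$ is a solution. By (\ref{tail}), $\|F-\Lambda\|_1\to0$, so $\Lambda$ has mean one. Lemma 3(i) gives $\Lambda=G$. Since $G$ is continuous, the convergence is uniform. Thus $N\to0$.

Next choose $b\to1$ with $Ee^{-bX}=1/2$, and put $N^*=\|F(\cdot/b)-G\|$. Then $N^*\to0$ and $|b-1|=|E(bX)-1|\le N^*$. Consequently
\[
N\le\|F-G(b\,\cdot)\|+\|G(b\,\cdot)-G\|\le CN^* .
\]
Replacing $X$ by $bX$ and $\delta$ by $2\delta$, we obtain (\ref{levy}) and (\ref{seq}).

\subsection{Proof of Step 3}

Since $G^{[s]}(x)=G(nx)$, splitting off the last convolution factor gives
\[
\cS F-G^n=\phi(n\,\cdot)*F^-+J,\qquad J(x)=n\int_0^x(F^--G^{n-1})(y)\,e^{-n(x-y)}\,dy .
\]
Put $\psi=F_S^{1/n}-G$. By (\ref{levy}) and the Lipschitz continuity of $G$,
\[
\psi(x-\delta)-2\delta\le\phi(x)\le\psi(x+\delta)+2\delta .
\]
So $|\phi(x)|\le|\psi(x')|+2\delta$ for one of the points $x'=x\pm\delta$.

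Let $x$ vary along the sequence in such a way that $x/N\to\infty$. Then $G(x')/N\to\infty$, and (\ref{sup}) shows that $\cS F(x')\sim G(x')^n$ and $F^-(x')\sim G(x')^{n-1}$. In particular
\[
|\psi(x')|=(1+o(1))\,\frac{|\cS F-G^n|(x')}{nG(x')^{n-1}}.
\]
It follows that, eventually,
\begin{equation}\label{key}
|\phi(x)|\le\frac1n\sup_{[0,nx']}|\phi|+\frac{|J(x')|}{G(x')^{n-1}}+o(N).
\end{equation}

Define $a(R)=\limsup N^{-1}\sup_{[0,R]}|\phi|$, so that $a(R)\le1$. We shall prove
\begin{equation}\label{iter}
a(R)\le a(nR+1)/n .
\end{equation}
Iterating this inequality gives $a(R)=0$, which is Step 3.

Pass to a subsequence and choose $x\in[0,R]$ with $|\phi(x)|/N\to a(R)$. We may assume that $x$ converges, and that $x/N$ either is bounded or tends to infinity. For $r>0$ write
\[
\tilde F(y)=F(ry)/r,\qquad \tilde G(y)=G(ry)/r .
\]
Then $\tilde F$ and $\cS\tilde F$ satisfy (\ref{levy}) with $\delta/r$ in place of $\delta$.

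\smallskip\emph{Case 1: $x/N$ is bounded.} Take $r=N$. Then $|\tilde F-\tilde G|\le1$, and $\tilde G(y)\to y$ locally uniformly. Along a subsequence, $\tilde F$ converges vaguely to a df $\Lambda$ with $|\Lambda(y)-y|\le1$. Because $\delta/N\to0$, $\Lambda$ is a solution. By Lemma 3(ii), $\Lambda(y)=y$, so the convergence is locally uniform. Hence $\phi(x)/N=(\tilde F-\tilde G)(x/N)\to0$ and $a(R)=0$.

\smallskip\emph{Case 2: $x/N\to\infty$.} If $x\to0$, take $r=x'$ and $\Lambda(y)=y$. Otherwise take $r=1$ and $\Lambda=G$. In both situations $\varepsilon:=N/r\to0$, and $\tilde F,\tilde G\to\Lambda$ locally uniformly. The functions $(\tilde F-\tilde G)/\varepsilon=\phi(r\,\cdot)/N$ are bounded by one. Along a subsequence they converge weak$^*$ in $L^\infty$ to a function $f$. For each integer $q\ge1$ it follows that
\[
(\tilde F^q-\tilde G^q)/\varepsilon\rightharpoonup q\Lambda^{q-1}f\quad\text{weak$^*$ on bounded intervals}.
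\]

Apply (\ref{tel}) to $\tilde F$ and $\tilde G$, divide by $\varepsilon$, and integrate against a continuous function $\zeta$ of compact support. In the $i$th term, the convolution $\nu$ of the remaining factors tends vaguely to $\Lambda_i$. Thus $\int\zeta(y+t)\,d\nu(t)$ converges uniformly in $y\ge0$, and it vanishes for large $y$. So $(\cS\tilde F-\tilde G^n)/\varepsilon$ converges weakly to the right-hand side of (\ref{lin}).

On the other hand, (\ref{levy}) and the monotonicity of $\tilde F$ show that the integral of $|\cS\tilde F-\tilde F^n|$ over any bounded interval is $O(\delta/r)=o(\varepsilon)$. Therefore $f$ satisfies (\ref{lin}).

If $\Lambda(y)=y$, then $f=0$ by Lemma 2(i). If $\Lambda=G$, then $\|f\|_1\le1$, and $\int e^{-y}f(y)\,dy=0$ by (\ref{seq}). So $f=0$ by Lemma 2(ii).

The same passage to the limit, with the last factor omitted, now shows that
\[
\frac{(F^--G^{n-1})(r\,\cdot)}{Nr^{n-2}}\rightharpoonup0 .
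\]
These functions are locally uniformly bounded by (\ref{sup}). Substituting them in the definition of $J$ gives $J(x')=o(Nr^{n-1})$. Since $G(x')/r$ has a positive limit, (\ref{key}) implies (\ref{iter}).

\subsection{Proof of Step 4}

Step 3 and (\ref{tail}) give $\|\phi\|_1=o(N)$. By (\ref{L1}),
\[
\|J\|_\infty\le n\|F^--G^{n-1}\|_1=o(N).
\]
Apply (\ref{key}) at points $x\ge1$ where $|\phi(x)|$ is within $o(N)$ of its supremum over $[1,\infty)$. This bounds that supremum by $N/n+o(N)$. The supremum over $[0,1]$ is $o(N)$ by Step 3. Hence $N\le(1/n+o(1))N$, a contradiction. Parts (i) and (ii) are proved.

\subsection{Proof of Step 5}

Put $F_0(x)=G(2x)$, and define recursively
\[
F_{j+1}(x)=\begin{cases}G(\min\{2x,\delta\}),&0\le x<\delta,\\ (\cS F_j)(x)^{1/n},&x\ge\delta .\end{cases}
\]
Since $\cS$ preserves order and $G$, $G(2\,\cdot)$ are solutions, induction shows that each $F_j$ is a cdf and that
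\[
G\le F_{j+1}\le F_j\le G(2\,\cdot).
\]
The limit $F$ is a cdf. Under the quantile coupling the corresponding random variables increase to their limit, so $\cS F_j\downarrow\cS F$ pointwise.

Thus $\cS F=F^n$ on $[\delta,\infty)$, while on $[0,\delta)$ both functions lie between $0$ and $(2\delta)^n$. Hence $K\le(2\delta)^n$ and $W\le2^n\delta^{n+1}$. Moreover $1/2\le EX\le1$ and $EX^2\le2$.

Now divide $X$ by its mean. This leaves $K$ unchanged, at most doubles $W$, and gives a second moment of at most $8$. The new cdf is constant on a subinterval of $[0,2]$ of length at least $\delta/2$. Its uniform distance from $G$ is therefore at least $e^{-2}\delta/4$. This proves (iii). \hfill$\square$

\section{Proofs of the Lemmas}

\noindent{\bf Proof of Lemma 1.} We control $1-\chi$ on the imaginary axis by a summation by parts of Enestr\"om--Kakeya type, and then use the argument principle.

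Let $\gamma=iy$ with $y>0$. Put $A_0=0$ and, for $k\ge1$,
\[
A_k=\frac{2}{(\gamma-1)(\gamma-2)}\Big(\frac{k(k+1)^{\gamma-1}}{P_k}-\gamma\Big),\qquad a_k=A_k-A_{k-1}.
\]
Taylor's formula for $t^{\gamma-1}$ gives
\[
a_lP_l=2l\int_l^{l+1}(l+1-t)\,t^{\gamma-3}\,dt=\frac{\omega_l}{l(l+1)},\qquad \omega_l=Ee^{iyU_l},
\]
where $U_l$ has a decreasing density on $[\log l,\log(l+1)]$, proportional to $(l+1-e^u)e^{-2u}$.

We claim that, for all $k\ge1$,
\begin{equation}\label{nest}
A_k\ne0,\qquad |A_{k+1}P_{k+1}|\ge|A_kP_k|+|a_{k+1}P_{k+1}| .
\end{equation}
Let $\varphi$ be the angle between $A_k$ and $a_{k+1}$, so that $|A_{k+1}|\ge|A_k|+|a_{k+1}|\cos\varphi$. We have $|\omega_{k+1}|\le1$ and $|P_{k+1}/P_k|=\sqrt{k^2+y^2}/k$. Hence (\ref{nest}) holds once $A_k\ne0$ and
\begin{equation}\label{suff}
q_kb_k\ge1-\cos\varphi,
\end{equation}
where
\[
b_k=\frac{k+1}k|A_kP_k|,\qquad q_k=(k+2)\big(\sqrt{k^2+y^2}-k\big)\ge\frac{(k+2)y^2}{2k+y}.
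\]

Suppose first that $y\ge5/2$. Then $q_k\ge y$ and $(k+1)|P_k|/k\ge2$. Since $|(\gamma-1)(\gamma-2)|\le y^2+5/2$, the definition of $A_k$ gives
\[
b_k\ge\frac{2(2y-1)}{y^2+5/2}\ge\frac2y .
\]
So $A_k\neq0$ and (\ref{suff}) holds.

Now let $0<y\le5/2$, so that $q_k\ge y^2/2$. The variable $yU_l$ ranges over an interval of length at most $y\log2<\pi$, and its density decreases. Therefore
\[
|\omega_l|\ge\cos(0.35y),\qquad y\log l\le\arg\omega_l\le\tfrac y2\log\big(l(l+1)\big).
\]
An argument of $a_l$ is $\theta_l=\arg\omega_l-\sum_{j<l}\arctan(y/j)$. We use the inequalities $0\le u-\arctan u\le u^2/4$ for $u\ge0$, and the fact that $\sum_{j\ge1}(1/j-\log(1+1/j))$ is Euler's constant, which is less than $0.578$. For $l<l'$ they give
\begin{align*}
\theta_l-\theta_{l'}&\le\tfrac y2\log2+0.578\,y\le0.93\,y,\\
\theta_{l'}-\theta_l&\le\tfrac y2\log\tfrac32+\int_1^\infty\Big(\frac yu-\arctan\frac yu\Big)du\le0.21\,y+\frac{y^2}4\le0.93\,y .
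\end{align*}
Thus all the $a_l$ lie in one sector of opening $0.93y<\pi$. Consequently $A_k\ne0$ and $\varphi\le0.93y$.

If (\ref{nest}) holds for all indices below $k$, then
\[
b_k\ge\frac{k+1}k\sum_{l\le k}\frac{|\omega_l|}{l(l+1)}\ge\cos(0.35y)\ge1-0.062y^2 .
\]
For $u^2\le6$ we have $1-\cos u\le\frac12u^2(1-u^2/15)$. Hence
\[
1-\cos\varphi\le\tfrac12y^2(0.865-0.049y^2)\le\tfrac12y^2(1-0.062y^2)\le q_kb_k .
\]
This is (\ref{suff}), and (\ref{nest}) follows by induction.

Since $P_{k+1}-P_k=\gamma P_k/k$, formula (\ref{chi}) and summation by parts give
\begin{align*}
P_n(1-\chi)&=-\frac{(\gamma-1)(\gamma-2)}{2\gamma}\sum_{k=m}^{n-1}(P_{k+1}-P_k)A_k\\
&=-\frac{(\gamma-1)(\gamma-2)}{2\gamma}\Big(A_{n-1}P_n-A_mP_m-\sum_{l=m+1}^{n-1}a_lP_l\Big).
\end{align*}
By (\ref{nest}), the subtracted terms have total modulus at most $|A_{n-1}P_{n-1}|$, which is less than $|A_{n-1}P_n|$. Therefore
\[
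1-\chi(iy)=(1-v)(1-w),\qquad v=\frac{(n-1)n^{\gamma-1}}{\gamma P_{n-1}},\qquad |w|<1,
\]
with $v$ and $w$ continuous in $y>0$.

If $y\ge1$, then $|v|<1$. If $y<1$, then $iv$ has the argument $y\log n-\sum_{j\le n-2}\arctan(y/j)$. By the estimates used above, this lies between $-0.578$ and $\log2+1/4$, so $v$ is not real. In both cases $1-v\notin(-\infty,0]$.

The sum of the principal arguments of $1-v$ and $1-w$ is thus a continuous argument of $1-\chi(iy)$, of modulus less than $3\pi/2$. It tends to $0$ as $y\to\infty$. As $y\to0$ it tends to $\pm\pi$, because $1-\chi(0)=1-\sum c_i<0$. By conjugate symmetry, $1-\chi$ has no zero on the imaginary axis, and its argument changes by $\pm2\pi$ along that axis.

On the line $\Rea\gamma=3/2$ we have $|\chi|<1$, and $\chi\to0$ at both ends of the strip. The argument principle therefore allows only one zero in the strip, counted with multiplicity. This zero is $\gamma=1$. \hfill$\square$

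\medskip\noindent{\bf Proof of Lemma 2.} Let $wp(w)$ be the density of $\xi$. Then $p$ is bounded and supported in $[0,n]$, and $\int w^\gamma p(w)\,dw=\chi(\gamma)$.

(i) For $\Lambda(x)=x$, the df $\Lambda_i$ has density
\begin{equation}\label{dens}
\frac{n!\,c_i^{m_i}}{m_i!\,(n-m_i-1)!}\;t^{n-m_i-1},
\end{equation}
and (\ref{lin}) becomes $f(x)=\int f(xw)p(w)\,dw$. In the variable $\log x$ this is a convolution equation on the line, with an integrable kernel $\mu$. By Lemma 1, $1-\hat\mu$ has no real zero. Wiener's lemma (Gelfand et al., 1964) then says that $\delta_0-\mu$ has a convolution inverse $\delta_0+\mu'$ with $\mu'$ integrable. Since $f$ is bounded, $f=0$ a.e.

(ii) For $\Lambda=G$, $\Lambda_i$ is the cdf of a sum of $n-m_i$ independent exponential variables. Its density is bounded, positive on $(0,\infty)$, and tends to $0$ at infinity. Near $0$ it equals (\ref{dens}) times $1+O(t)$. By (\ref{lin}) we may therefore take $f$ continuous on $(0,\infty)$ with $f(\infty)=0$, and
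\[
f(x)=\int f(xw)\,p(w)\,(1+O(x))\,dw,\qquad 0<x\le1,
\]
where the $O$-term is uniform in $w$. Put
\[
f_*=f1_{(0,1]},\qquad \rho(x)=f_*(x)-\int f_*(xw)p(w)\,dw .
\]
The function $\rho$ is bounded, and is $O(1/x)$ at infinity. If $f=O(x^a)$ at $0$ for some $a\ge0$, then $\rho=O(x^{a+1})$ at $0$.

Write $\tilde u(\gamma)=\int_0^\infty u(x)x^{-\gamma-1}dx$. Then $(1-\chi)\tilde f_*=\tilde\rho$ for $-1<\Rea\gamma<0$. By Lemma 1 and the decay of $\chi$, there is $\eta\in(0,1)$ such that $1-\chi$ has no zero with $-\eta\le\Rea\gamma\le0$. Mellin inversion gives
\[
f_*(x)-\rho(x)=\frac1{2\pi i}\int_{\Rea\gamma=-\eta}\frac{\chi(\gamma)}{1-\chi(\gamma)}\,\tilde\rho(\gamma)\,x^\gamma\,d\gamma .
\]
In $-1<\Rea\gamma<a+1$ the function $\tilde\rho$ is analytic, bounded on closed substrips, and square integrable on vertical lines. As $\chi=O(1/|\gamma|)$, the integral converges absolutely and its line may be moved within this strip.

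Taking $a=0$ and moving to $\Rea\gamma=3/4$ gives $f=O(x^{3/4})$. Now take $a=3/4$ and move to $\Rea\gamma=3/2$, crossing only the simple pole at $1$. We get $f(x)=cx+O(x^{3/2})$ as $x\to0$.

Differentiating the family of solutions $a(1-e^{-bx})$ in $a$ and $b$ shows that $G$ and $xe^{-x}$ satisfy (\ref{lin}). Consider $u=(f-cxe^{-x})/G$. It is continuous and tends to $0$ at both $0$ and $\infty$. By (\ref{lin}), $u(x)$ is an average of values of $u$, with a weight that is positive on $(0,x)$. A positive maximum or a negative minimum at $x$ would force $u$ to be constant on $(0,x)$, contradicting $u(0+)=0$. Thus $u=0$. \hfill$\square$

\medskip\noindent{\bf Proof of Lemma 3.} We combine a comparison principle, in the spirit of Kakosyan et al.\ (1984), with a random walk argument of the kind used for the theorem of Choquet and Deny (1960).

The left endpoint $x_0$ of the support of $F$ satisfies $x_0\sum c_i=x_0$. So $x_0=0$, and $F>0$ on $(0,\infty)$.

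\smallskip\emph{Comparison.} Let $U$ and $V$ be solutions, positive on $(0,\infty)$, one of which has the form $\Lambda=a(1-e^{-bx})$. We claim that
\begin{equation}\label{comp}
\limsup V/U\le1\ \text{ at both $0$ and $\infty$}\quad\Longrightarrow\quad V\le U .
\end{equation}
Otherwise we may multiply $U$ by a constant greater than one, so that $\sup V/U=1$ while $V/U\le\tau<1$ outside some interval $[\eta,R]\subset(0,\infty)$. All terms in (\ref{tel}) then have the same sign. Keeping the term $i=0$, we get
\[
U^n-V^n\ge(U^m-V^m)*\Lambda_0 .
\]
Here $U^m-V^m$ is non-negative, and positive on $(0,\eta)$, while $\Lambda_0$ has a continuous positive density on $(0,\infty)$. So $U^n-V^n$ is bounded away from zero on $[\eta,R]$. This contradicts $\sup V/U=1$.

\smallskip\emph{A sub-mean-value inequality.} Let $\Gamma_q$ be a standard gamma variable of shape $q$, and put $g(x)=F(x)/x$. The Laplace--Stieltjes transform of $F^q$ at $1/x$ is
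\[
\int_0^\infty F(xz)^qe^{-z}dz=q!\,x^q\,Eg(x\Gamma_{q+1})^q .
\]
Define $H(x)=(Eg(x\Gamma_{n+1})^n)^{1/n}$. The function $H$ is positive and continuous, and $xH(x)$ is non-decreasing. At infinity $H$ tends to $0$ in case (i) and to $1$ in case (ii).

Transforming $\cS F=F^n$ and using $\prod m_i!\,c_i^{-m_i}=n!$, we obtain
\[
H(x)^n=\prod_iEg(x\Gamma_{m_i+1}/c_i)^{m_i}.
\]
Since $\Gamma_{m_i+1}\stackrel d=B_i\Gamma_{n+1}$ with independent factors, Jensen's inequality and the arithmetic--geometric mean inequality give
\begin{equation}\label{sub}
H(x)^n\le\prod_iEH(x\xi_i)^{m_i}\le EH(x\xi)^n .
\end{equation}

For $y\ge x$, the conditional density of $y\xi_i/x$, given $y\xi_i<x$, is proportional to $w^{m_i}(1-vw)^{n-m_i-1}$ on $(0,1)$, with $v=c_ix/y\le1$. Hence this density is
\begin{equation}\label{over}
\text{at most $Cw^{m_i}$ on $(0,1)$, and at least $1/C$ on $[1/4,1/2]$.}
\end{equation}

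\smallskip\emph{The case of unbounded $H$.} For small $x$, the supremum $H^*(x)$ of $H$ over $[x,\infty)$ is attained at some $y\ge x$. By (\ref{sub}), $EH(y\xi_i)^{m_i}\ge H^*(x)^{m_i}$ for some $i$. On the event $y\xi_i\ge x$ we have $H(y\xi_i)\le H^*(x)$. So the inequality persists after conditioning on $y\xi_i<x$. Using $H(xw)\le H(x)/w$ for $w<1$, together with (\ref{over}), we get $H^*(x)\le CH(x)$. Thus $H(x)\to\infty$ as $x\to0$.

The monotonicity of $F$ gives $F(y)\le CyH(y)$ for all $y>0$. For $R\ge1$ and small $x$ it follows that
\[
n!\,x^nH(x)^n\le F(Rx)^n+Cx^nH(x)^n\int_R^\infty z^ne^{-z}dz .
\]
Fixing a large $R$, we conclude that $F(x)/x\to\infty$ as $x\to0$. By (\ref{comp}), $F\ge a(1-e^{-bx})$ for every $b>0$ and every finite $a\le F(\infty)$. Hence $F(0)=F(\infty)$. In case (i) this means that $F$ is degenerate at $0$, and in case (ii) it is impossible.

\smallskip\emph{The case of bounded $H$.} Put $h=\sup H$ and $u=h^n-H^n\ge0$. Start a multiplicative random walk at $y\ge x$, with steps distributed as $\xi$. It tends to $0$ almost surely, because $E\xi^{1/2}=\chi(3/2)<1$. By (\ref{sub}), the values of $u$ along the walk form a bounded supermartingale. Stopping at the first entry into $(0,x)$ and using (\ref{over}), we obtain
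\[
\inf_{y\ge x}u(y)\ge\frac1C\int_{1/4}^{1/2}u(xw)\,dw .
\]
The left-hand side tends to $0$ as $x\to0$. Since $H(xw)\le H(x/2)/(2w)$ for $w\le1/2$, this forces $H(0+)=h$.

The transform of $F^n$ at $1/x$ is therefore asymptotic to $n!\,h^nx^n$ as $x\to0$. By Karamata's Tauberian theorem (Feller, 1971, Section XIII.5), this implies $F(x)^n\sim h^nx^n$.

In case (i), applying (\ref{comp}) in both directions gives $F(x)=1-e^{-hx}$. In case (ii), (\ref{comp}) gives $F(x)\ge a(1-e^{-hx/a})$ for all $a>0$, so $F(x)\ge hx$. As $H\le h$ and $F$ is right-continuous, $F(x)=hx$. Finally, $|F(x)-x|\le1$ forces $h=1$. \hfill$\square$

\section{Concluding Remarks}

The loss in the exponents comes from the lower tail. The examples of Step 5 satisfy $F_S=F^n$ exactly outside a short interval at the origin, and on that interval the $n$th power hides an error of order $\delta$. Part (i) of the Theorem shows that nothing is lost once the $n$th root is taken.

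The bound in terms of $K$ cannot hold without some restriction on the tail of $X$. Let $\log X$ be uniform on $[0,R]$. Since $X_{n:n}/n\le S\le nX_{n:n}$, we have $K\le2n(\log n)/R$, which tends to $0$ as $R\to\infty$. After $X$ is scaled to mean one, however, $F(2)-F(1)\le(\log2)/R$, so $F$ stays away from $G$.

Two questions remain. Our constant comes from a compactness argument, and an explicit value would be needed for numerical use in testing. Also, the examples establish optimality for the uniform distance from $G$; we have not determined the best exponents for $\|F-G\|_1$ alone.

\section*{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aleksi\'c, D.G., D\v zami\'c, D., Milo\v sevi\'c, B., Obradovi\'c, M., 2026. Extending an order-statistic characterization of the exponential distribution. arXiv:2607.13302.

Arnold, B.C., Villase\~nor, J.A., 2013. Exponential characterizations motivated by the structure of order statistics in samples of size two. Statist. Probab. Lett. 83, 596--601.

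Azlarov, T.A., Volodin, N.A., 1986. Characterization Problems Associated with the Exponential Distribution. Springer, New York.

Chakraborty, S., Yanev, G.P., 2013. Characterization of exponential distribution through equidistribution conditions for consecutive maxima. J. Statist. Appl. Probab. 2, 237--242.

Choquet, G., Deny, J., 1960. Sur l'\'equation de convolution $\mu=\mu*\sigma$. C. R. Acad. Sci. Paris 250, 799--801.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley, New York.

Gelfand, I.M., Raikov, D.A., Shilov, G.E., 1964. Commutative Normed Rings. Chelsea, New York.

Gu, H.-M., Lau, K.-S., 1984. Integrated Cauchy functional equation with an error term and the exponential law. Sankhy\=a Ser. A 46, 339--354.

Jovanovi\'c, M., Milo\v sevi\'c, B., Nikitin, Ya.Yu., Obradovi\'c, M., Volkova, K.Yu., 2015. Tests of exponentiality based on Arnold--Villasenor characterization and their efficiencies. Comput. Statist. Data Anal. 90, 100--113.

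Kakosyan, A.V., Klebanov, L.B., Melamed, J.A., 1984. Characterization of Distributions by the Method of Intensively Monotone Operators. Lecture Notes in Math. 1088. Springer, Berlin.

Milo\v sevi\'c, B., Obradovi\'c, M., 2016. Some characterizations of the exponential distribution based on order statistics. Appl. Anal. Discrete Math. 10, 394--407. arXiv:1412.5019.

R\'enyi, A., 1953. On the theory of order statistics. Acta Math. Acad. Sci. Hungar. 4, 191--231.

Simon, L., 1997. Schauder estimates by scaling. Calc. Var. Partial Differential Equations 5, 391--407.

Sukhatme, P.V., 1937. Tests of significance for samples of the $\chi^2$-population with two degrees of freedom. Ann. Eugenics 8, 52--56.

Yanev, G.P., Chakraborty, S., 2016. A characterization of exponential distribution and the Sukhatme--R\'enyi decomposition of exponential maxima. Statist. Probab. Lett. 110, 94--102. arXiv:1412.8401.

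}

\end{document}
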